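# The Optimal Cost of Protecting Global Properties of Datasets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much error is needed to hide global properties of a dataset when $m$ statistics of it are released. In distribution privacy, or equivalently Pufferfish privacy, $k$ given pairs of data distributions must be made indistinguishable. The known general mechanisms add noise scaled to the $\infty$-Wasserstein distance $W$ within the pairs, and their squared error grows at least linearly with $m$. We show that this growth is unnecessary: for arbitrary distributions, squared error $2kW^2/\epsilon^2$ suffices for pure $\epsilon$-privacy in every dimension. We then prove that the worst case optimal error under $(\epsilon,\delta)$-privacy is
$$\frac{mW^2}{\epsilon^2}\,\min\Big\{m,\ \ln\Big(1+\frac km\Big),\ \ln\frac{\epsilon}{\delta}\Big\}$$
up to absolute constants, for $\epsilon\le1$ and $\delta$ at most a small multiple of $\epsilon$. Additive noise cannot attain this rate, even for two distributions. For continuously varying properties we find a threshold. One property can be hidden with error independent of $m$, two cost a polylogarithmic factor, and $d\ge3$ cost a factor of order $m^{1-2/d}$.

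## 1 INTRODUCTION

A data owner may accept what a release says about any one record and still need to conceal something about the dataset as a whole. A bank that publishes customer statistics, or a model trained on its customers, may not want competitors to learn what share of them are in arrears. Differential privacy (Dwork et al., 2006) is designed to let such aggregate facts through.

*Property inference attacks* recover facts of this kind from released models (Ateniese et al., 2015; Ganju et al., 2018). Defenses trained against one such attack have been found not to carry over to others (Stock et al., 2022). Distribution privacy (Kawamoto and Murakami, 2019a) gives a guarantee against all attacks, by requiring the release to look alike under specified pairs of data distributions.

Chen and Ohrimenko (2023) applied this framework to global properties and gave two kinds of mechanism. Their Wasserstein Mechanism, which builds on Song et al. (2017), handles arbitrary distributions. However, it perturbs each of the $m$ released components and has squared error $2mW^2/\epsilon^2$, where $W$ is a Wasserstein distance. Their Directional Expected Value Mechanism perturbs only the directions in which the secret acts, but needs the distributions in each pair to be translations of one another. They leave wider classes of distributions open.

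Other work has sharpened the calibration of the noise (Ding, 2022; Nietert et al., 2022; Pierquin et al., 2024; Yang et al., 2026; Ding et al., 2026). It has not removed the dependence on $m$, which is prohibitive for a large table or a trained model. To our knowledge, it was not known whether this dependence is necessary.

We settle this question, with the following results.

- We show that any $k$ pairs of distributions at distance $W$ can be protected with squared error $2kW^2/\epsilon^2$, whatever the dimension (Theorem 3.1). Thus the benefit of directional noise is available without translation or directional assumptions.
- We give two variants. One merges mechanisms that each protect a single pair, and so inherits any gain from adversarial uncertainty (Theorem 3.2). The other defends against a given class of attacks using only samples (Theorem 3.3).
- We determine the worst case optimal error in terms of $k,m,W,\epsilon$ and $\delta$ (Theorem 4.1). We also show that additive noise can be worse by a factor of order $m^2$ (Theorem 4.2).
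- We analyze the cost of hiding $d$ real-valued properties (Theorem 4.3). The bounds are tight for every $d\ne2$, and the cost is bounded in $m$ exactly when $d=1$.

## 2 PRIVACY FRAMEWORK

This section fixes the privacy definition and the measure of utility, and places our mechanisms among earlier ones.

### 2.1 Distribution Privacy

An *instance* consists of a set $\Theta$ of possible distributions for a random dataset $\mathfrak{Data}$, a set $\Psi\subseteq\Theta\times\Theta$ of ordered pairs, and a query $F$ with values in $\mathbb R^m$.

**Definition 2.1 (Distribution Privacy).** A mechanism $\mathcal M$ is *$(\epsilon,\delta)$-private for the pair* $(\theta_i,\theta_j)$ if, for every Borel set $S$,
$$\Pr(\mathcal M(\mathfrak{Data})\in S\mid\theta_i)\le \exp(\epsilon)\Pr(\mathcal M(\mathfrak{Data})\in S\mid\theta_j)+\delta .$$
If this holds for every pair in $\Psi$, then $\mathcal M$ satisfies *$(\epsilon,\delta)$-distribution privacy* with respect to $\Psi$.

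The mechanism may depend on the instance, but it is not told which distribution generated the data. Pufferfish privacy (Kifer and Machanavajjhala, 2014) is equivalent to this definition (Pierquin et al., 2024), with one pair for each prior and each ordered pair of secrets. Our results therefore apply to it as well.

### 2.2 Closeness and Error

We write $f_\theta$ for the law of $F(\mathfrak{Data})$ under $\theta$. For $\psi=(\theta_i,\theta_j)$ we put $P_\psi=f_{\theta_i}$ and $Q_\psi=f_{\theta_j}$. The norm $\|\cdot\|$ is Euclidean, $t_+=\max(t,0)$, and $\lesssim,\gtrsim,\asymp$ hide absolute constants unless stated otherwise.

**Definition 2.2 (Closeness).** Distributions $P$ and $Q$ are *$(W,\delta)$-close* if they have a coupling $(X,X')$ with $\Pr(\|X-X'\|>W)\le\delta$. The distance $W_\infty(P,Q)$ is the least $W$ for which they are $(W,0)$-close.

Chen and Ohrimenko (2023) define closeness with the $L_1$ norm. Their condition implies ours, so our upper bounds also hold with their value of $W$.

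**Definition 2.3 (Error).** The error of a mechanism is $\mathrm{err}(\mathcal M)=\sup_D\mathbb E\|\mathcal M(D)-F(D)\|^2$, where $D$ ranges over all datasets.

Our mechanisms have the form $K(F(\mathfrak{Data}))$. Here $K$ is a *kernel*, that is, a Borel randomized map from a closed set $\mathcal X\subseteq\mathbb R^m$ to itself, where $\mathcal X$ contains the range of $F$. We write $\mathrm{err}(K)=\sup_{x\in\mathcal X}\mathbb E\|K(x)-x\|^2$ and $Kh(x)=\mathbb E\,h(K(x))$. Unless $\mathcal X$ is mentioned, it is $\mathbb R^m$.

### 2.3 Relation to Other Mechanisms

The general mechanisms cited in the introduction add noise that is independent of the data. The closest non-additive ones are the coupling mechanism of Kawamoto and Murakami (2019b) and the linear programming mechanism of Geumlek and Chaudhuri (2019). Both receive the identity of the generating distribution as an extra input, which Definition 2.1 does not provide.

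For pure differential privacy, Hardt and Talwar (2010) found a rate of the same shape as ours for random linear queries, with the universe size in place of $k$. There the query can move in only $k$ fixed directions. In our setting a single pair may be coupled along a different direction at every point, so their mechanism does not give our bounds.

## 3 DIMENSION-FREE WASSERSTEIN MECHANISM

In this section, we show that the dimension $m$ in the error of the Wasserstein Mechanism can be replaced by the number of pairs.

**Theorem 3.1.** *Suppose that $\Psi$ is finite and that $P_\psi$ and $Q_\psi$ are $(W_\psi,\delta)$-close, with $W_\psi>0$, for each $\psi\in\Psi$. Let $\epsilon>0$, and let $\mathcal X$ be any closed set containing the range of $F$. Then, there is a kernel $K$ on $\mathcal X$ with*
$$\mathrm{err}(K)\le\frac{2}{\epsilon^2}\sum_{\psi\in\Psi}W_\psi^2$$
*such that $K(F(\mathfrak{Data}))$ satisfies $(\epsilon,\delta)$-distribution privacy with respect to $\Psi$.*

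The pairs cannot simply be treated one after another, since moving points to protect one pair can pull another pair apart. We instead let the attacker move first.

### 3.1 Defending Against One Attack per Pair

A *test* is a continuous function $h:\mathcal X\to(0,1]$. It represents an attack that guesses the first distribution of a pair with probability $h(y)$ on seeing $y$. The next lemma says that it is enough to defeat one test for each pair, with the tests known in advance. Its proof, in Appendix A.1, is a minimax argument of the kind used to compare statistical experiments (Blackwell, 1953).

**Lemma 3.1.** *Let $(P_\psi,Q_\psi)_{\psi\in\Psi}$ be a countable family of pairs of distributions on $\mathcal X$, and let $R,\delta,\epsilon_\psi\ge0$. Suppose that, for every finite $\Psi'\subseteq\Psi$ and all tests $(h_\psi)_{\psi\in\Psi'}$, some kernel $K$ with $\mathrm{err}(K)\le R$ satisfies*
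$$\int Kh_\psi\,dP_\psi\le\exp(\epsilon_\psi)\int Kh_\psi\,dQ_\psi+\delta\qquad\text{for all }\psi\in\Psi'.\tag{1}$$
*Then, a single kernel of error at most $R$ is $(\epsilon_\psi,\delta)$-private for every $\psi\in\Psi$.*

Our key observation is that any $k$ tests can be made insensitive to their input, at all points and in all directions, at a cost that depends only on $k$.

**Lemma 3.2.** *Let $h_1,\dots,h_k$ be tests and let $\alpha_1,\dots,\alpha_k>0$. Then, there is a kernel $K$ on $\mathcal X$ with $\mathrm{err}(K)\le2\sum_i\alpha_i$ such that the functions $v_i=Kh_i$ satisfy*
$$\sum_{i=1}^k\alpha_i\frac{(v_i(x)-v_i(x'))^2}{v_i(x)\,v_i(x')}\le\|x-x'\|^2\qquad\text{for all }x,x'\in\mathcal X.\tag{2}$$

The proof combines the sum-of-logarithms objective of Eisenberg and Gale (1959) with the argument that proximal maps are nonexpansive (Moreau, 1965).

*Proof.* Let $A=2\sum_i\alpha_i$. For $x\in\mathcal X$, consider the distributions $q$ of a point $Y\in\mathcal X$ with $\mathbb E_q\|Y-x\|^2\le A+1$. Among them, let $q_x$ minimize
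$$\Phi_x(q)=\mathbb E_q\|Y-x\|^2+\|\mathbb E_qY-x\|^2-2\sum_i\alpha_i\ln\mathbb E_qh_i(Y).$$
Appendix A.2 checks that a minimizer exists and can be chosen measurably in $x$. Let $K(x)\sim q_x$ and $\mu(x)=\mathbb E_{q_x}Y$.

For feasible $q$, the derivative of $\Phi_x$ at $q_x$ in the direction $q-q_x$ is nonnegative:
$$\mathbb E_q\|Y-x\|^2-\mathbb E_{q_x}\|Y-x\|^2+2\langle\mu(x)-x,\ \mathbb E_qY-\mu(x)\rangle\ \ge\ 2\sum_i\alpha_i\Big(\frac{\mathbb E_qh_i}{v_i(x)}-1\Big).\tag{3}$$
Take $q$ to be the point mass at $x$. Since $h_i\ge0$, we get
$$\mathbb E_{q_x}\|Y-x\|^2+2\|\mu(x)-x\|^2\le A .$$
This is the error bound. It also shows that the constraint is slack at $q_x$. Hence a short step from $q_x$ toward any $q$ with finite second moment is feasible, and (3) holds for all such $q$.

Now let $u=x'-x$ and $w=\mu(x')-\mu(x)$. Add (3) at $x$ with $q=q_{x'}$ to (3) at $x'$ with $q=q_x$. The difference $\|y-x\|^2-\|y-x'\|^2$ equals $2\langle y,u\rangle$ plus a constant, so the second moments contribute $2\langle w,u\rangle$. The inner products contribute $2\langle u-w,w\rangle$. Dividing by two,
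$$\sum_i\alpha_i\Big(\frac{v_i(x')}{v_i(x)}+\frac{v_i(x)}{v_i(x')}-2\Big)\le2\langle u,w\rangle-\|w\|^2\le\|u\|^2 ,$$
which is (2). ∎

We use (2) one term at a time. With $\rho=v_i(x')/v_i(x)$ and $t=\|x-x'\|/\sqrt{\alpha_i}$, it gives $\rho+1/\rho-2\le t^2$. Since $\rho+1/\rho-2=4\sinh^2(\frac12\ln\rho)\ge(\ln\rho)^2$, and by solving the quadratic inequality, we obtain
$$|\ln\rho|\le t,\qquad\rho\le2+t^2,\qquad\rho\le1+t+t^2.\tag{4}$$

*Proof of Theorem 3.1.* Given tests $h_\psi$, apply Lemma 3.2 with $\alpha_\psi=W_\psi^2/\epsilon^2$. Let $(X,X')$ be a coupling of $P_\psi$ and $Q_\psi$ as in Definition 2.2. When $\|X-X'\|\le W_\psi$, (4) gives $v_\psi(X)\le\exp(\epsilon)v_\psi(X')$. The remaining event has probability at most $\delta$, and $v_\psi\le1$. Taking expectations gives (1), and Lemma 3.1 completes the proof. ∎

### 3.2 Computing the Mechanism

If $F$ has finite range $\mathcal X$, the best kernel on $\mathcal X$ solves a linear program of size polynomial in $|\mathcal X|$ and $|\Psi|$. The program minimizes $\max_x\sum_yK(x,y)\|x-y\|^2$ over stochastic matrices, subject to
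$$\sum_y\Big(\sum_x\big(P_\psi(x)-\exp(\epsilon)Q_\psi(x)\big)K(x,y)\Big)_+\le\delta\qquad\text{for all }\psi\in\Psi .$$
Theorem 3.1 bounds its value. The output is always a possible value of the query.

The usual property inference game has just two distributions. In that case no optimization is needed, and it suffices to sample from a coupling. Let $(X,X')$ couple $P$ and $Q$ with $\|X-X'\|\le W$. Let $K_+$ sample $X'$ given $X$, and let $K_-$ sample $X$ given $X'$. We take versions of these kernels that move every point by at most $W$.

**Proposition 3.1.** *Draw an integer $T$ with $\Pr(T=t)\propto\exp(-\epsilon|t|)$. Apply $K_+$ to the query value $T$ times if $T\ge0$, and apply $K_-$ to it $|T|$ times otherwise. This mechanism is $(\epsilon,0)$-private for both $(P,Q)$ and $(Q,P)$, and has error at most $2W^2/\epsilon^2$.*

*Proof.* Let $\nu_0=P$ and $\nu_1=Q$. Let $\nu_{t+1}$ be the image of $\nu_t$ under $K_+$ for $t\ge0$, and let $\nu_{t-1}$ be the image of $\nu_t$ under $K_-$ for $t\le1$. These definitions agree because $K_+$ maps $P$ to $Q$ and $K_-$ maps $Q$ to $P$. The output law is $\sum_t\Pr(T=t)\nu_t$ under $P$ and $\sum_t\Pr(T=t-1)\nu_t$ under $Q$. Corresponding weights differ by a factor of at most $\exp(\epsilon)$. The error is at most $W^2\,\mathbb ET^2=W^2/(2\sinh^2(\epsilon/2))\le2W^2/\epsilon^2$. ∎

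**Example.** A curator releases $m=10^6$ model weights and must hide which of two proportions of high earners was used in training. Proposition 3.1 makes $O(1/\epsilon)$ expected calls to the coupling. Its root mean squared error is at least $1000$ times smaller than that of the Wasserstein Mechanism, with the same guarantee.

### 3.3 Variant Using Adversarial Uncertainty

Wasserstein distance can overstate the cost of a pair, since the randomness of the data may already hide most of the difference. Chen and Ohrimenko (2023) exploit this for Gaussian pairs with equal covariance. The following theorem allows any method to be used for each pair separately.

**Theorem 3.2.** *Suppose that $\Psi$ is finite and that, for each $\psi\in\Psi$, some mechanism $\mathcal M_\psi$ with error at most $R_\psi$ is $(\epsilon,\delta)$-private for $\psi$. Then, for every $\lambda>0$, some mechanism with error at most $8\lambda^{-2}\sum_\psi R_\psi$ satisfies $(\epsilon+2\lambda,\exp(\lambda)\delta)$-distribution privacy with respect to $\Psi$.*

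The proof is in Appendix A.3. Conversely, a mechanism for $\Psi$ protects each pair. So the optimal error of every individual instance is determined by its single pairs, up to a factor $8|\Psi|/\lambda^2$ and the stated loss in privacy.

### 3.4 Variant Using Samples

The kernel of Lemma 3.2 does not depend on the data distributions. We can therefore train a defense from shadow datasets, with no model of the data beyond a bound on $W$.

**Theorem 3.3.** *Suppose that $|\Psi|=k$ and $W_\infty(P_\psi,Q_\psi)\le W$ for all $\psi\in\Psi$. Let $\mathcal H$ be a finite set of tests and let $\epsilon,\delta,\beta\in(0,1]$. Then, from $O(\ln(2k|\mathcal H|/\beta)/\delta^2)$ independent samples of each $f_\theta$, one can construct a kernel $K$ with $\mathrm{err}(K)\le2kW^2/\epsilon^2$ such that, with probability at least $1-\beta$,*
$$\int Kh\,dP_\psi\le\exp(\epsilon)\int Kh\,dQ_\psi+\delta\qquad\text{for all }\psi\in\Psi,\ h\in\mathcal H .$$

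The proof is in Appendix A.4. The guarantee covers only attacks in $\mathcal H$, such as all meta-classifiers with a given description length. Within that class, the attack may be chosen after seeing the defense.

## 4 OPTIMAL PRIVACY-UTILITY TRADEOFFS

We now determine the best possible error. All proofs for this section are in Appendix B.

### 4.1 Finitely Many Pairs

Consider all instances with $m$-dimensional queries and at most $k$ pairs, each at $W_\infty$ distance at most $W$. Let $\mathcal E$ be the supremum, over these instances, of the least error under $(\epsilon,\delta)$-distribution privacy.

**Theorem 4.1.** *There is an absolute constant $c>0$ such that, for all $k,m\ge1$, $\epsilon\in(0,1]$ and $\delta\in[0,c\epsilon]$,*
$$\mathcal E\asymp\frac{mW^2}{\epsilon^2}\,\min\Big\{m,\ \ln\Big(1+\frac km\Big),\ \ln\frac\epsilon\delta\Big\},$$
*where $\ln(\epsilon/0)=\infty$.*

For $k\le m$ the rate is $kW^2/\epsilon^2$, so Theorem 3.1 is optimal there. The lower bound allows mechanisms that see the whole dataset, and it holds even for the average error under one distribution in $\Theta$. Its hard instances are Gaussians with a common covariance. Thus, in the worst case, arbitrary distributions cost only a constant factor more than those assumed by the Expected Value Mechanism.

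For $k>m$ we use the fact that (4) bounds the growth of $v_i$ by a polynomial. Gaussian smoothing turns polynomial growth into a logarithmic bound on the privacy loss. Writing
$$\Lambda(k)=m\min\{m,\ \ln(1+k/m)\},$$
we obtain the following weighted form of the upper bound.

**Proposition 4.1.** *Let $(P_\psi,Q_\psi)_{\psi\in\Psi}$ be a countable family with $W_\infty(P_\psi,Q_\psi)\le W_\psi$. Let $r>0$, and let $k_\psi>0$ satisfy $\sum_\psi1/k_\psi\le1$. Then, there is a kernel of error at most $15r^2$ that is $\big(4W_\psi\sqrt{\Lambda(k_\psi)}/r,\,0\big)$-private for each $\psi$. The same kernel is $(mW_\infty(P,Q)/r,\,0)$-private for every pair of distributions $(P,Q)$.*

### 4.2 Limits of Additive Noise

Call a mechanism *additive* if it outputs $F(\mathfrak{Data})+Z$ with $Z$ independent of the data. The law of $Z$ may depend on the instance in any way.

**Theorem 4.2.** *Let $m,\epsilon,\delta$ be as in Theorem 4.1. Then, there is an instance with two distributions, at $W_\infty$ distance at most $W$, on which every additive $(\epsilon,\delta)$-private mechanism has error*
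$$\gtrsim\frac{mW^2}{\epsilon^2}\min\Big\{m,\ \ln\frac\epsilon\delta\Big\}.$$

Proposition 3.1 protects the same instance with error $2W^2/\epsilon^2$ and $\delta=0$. Hence no calibration of additive noise can give our bounds.

### 4.3 Continuous Global Properties

A proportion can take a continuum of values, which gives infinitely many pairs. Let $p\in[0,1]^d$ list $d$ global properties, and let $\theta_p$ be the corresponding data distribution. To hide $p$ up to a tolerance $\Delta\in(0,1]$, we take
$$\Psi=\{(\theta_p,\theta_{p'}):\|p-p'\|_\infty\le\Delta\}.$$
Our only assumption is that
$$W_\infty(f_{\theta_p},f_{\theta_{p'}})\le L\|p-p'\|_\infty\qquad\text{for all }p,p'.\tag{5}$$
The query distribution may change shape with $p$, and it may move in any number of directions. Let $\mathcal E_d$ be the supremum, over such instances with $m$-dimensional queries, of the least error under $(\epsilon,0)$-distribution privacy.

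**Theorem 4.3.** *Let $\epsilon,\Delta\in(0,1]$ and suppose that $m\ge\Delta^{-d}$. Then, with constants depending only on $d$,*
$$\mathcal E_1\asymp\frac{L^2\Delta}{\epsilon^2},\qquad
\frac{L^2}{\epsilon^2}\ln(2m\Delta^2)\lesssim\mathcal E_2\lesssim\frac{L^2}{\epsilon^2}\ln^3(2m\Delta^2),\qquad
\mathcal E_d\asymp\frac{L^2m^{1-2/d}}{\epsilon^2}\quad(d\ge3).$$
*If instead $m\le\Delta^{-d}$, then $\mathcal E_d\asymp L^2\Delta^2\Lambda(\Delta^{-d})/\epsilon^2$ for every $d$.*

A single proportion can therefore be hidden at a cost that, for fixed $L$, does not grow with the size of the release. The threshold comes from chaining (Dudley, 1967). A grid of spacing $1/n$ has about $n^d$ neighboring pairs at distance $L/n$, so Theorem 3.1 charges about $n^{d-2}L^2/\epsilon^2$ for that scale. These charges are summable over dyadic $n$ only when $d=1$.

## 5 CONCLUDING REMARKS

We determined the worst case cost of distribution privacy and showed that it is governed by the number of secrets to be protected. A large release need not cost more per unit of Wasserstein distance than a small one, provided that the perturbation may depend on the value being released.

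Two questions remain open. For two continuous properties, we have only placed the exponent of the logarithm between one and three. Also, our general mechanism is computable in time polynomial in the size of the query's range, which can be exponential in $m$. It would be useful to extend the sampling procedure of Proposition 3.1 to many pairs, and to evaluate it on trained models.

## A DIMENSION-FREE MECHANISM RESULTS

### A.1 Proof of Lemma 3.1

Let $\nu$ be a mixture of all the $P_\psi$ and $Q_\psi$ with positive weights. Let $\Pi$ be the set of laws of pairs $(X,Y)\in\mathcal X^2$ with $X\sim\nu$ and $\mathbb E[\|Y-X\|^2\mid X]\le R$ almost surely. This set is nonempty, convex and tight.

The second condition says that $\mathbb E[g(X)\|Y-X\|^2]\le R\int g\,d\nu$ for all bounded continuous $g\ge0$. The left side is weakly lower semicontinuous in the law of $(X,Y)$. Hence $\Pi$ is weakly closed, and so compact.

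For each $\psi$ and each test $h$, define an affine function on $\Pi$ by
$$\ell_{\psi,h}(\pi)=\mathbb E_\pi[g_\psi(X)h(Y)]-\delta,\qquad g_\psi=\frac{dP_\psi}{d\nu}-\exp(\epsilon_\psi)\frac{dQ_\psi}{d\nu}.$$
Approximating $g_\psi$ in $L^1(\nu)$ by bounded continuous functions approximates $\ell_{\psi,h}$ uniformly on $\Pi$. Thus $\ell_{\psi,h}$ is continuous.

We claim that any finitely many of these functions, say $s$ of them, are simultaneously nonpositive at some point of $\Pi$. Otherwise they map $\Pi$ onto a compact convex set disjoint from $(-\infty,0]^s$. A separating hyperplane then gives a convex combination of them that is positive on all of $\Pi$. Convex combinations of tests are tests, so grouping terms by pair writes this combination as $\sum_{\psi\in\Psi'}w_\psi\ell_{\psi,h_\psi}$. By (1), some point of $\Pi$ makes every term nonpositive, a contradiction.

By compactness, some $\pi\in\Pi$ satisfies $\ell_{\psi,h}(\pi)\le0$ for all $\psi$ and $h$. Let $K$ sample $Y$ given $X$ under $\pi$, and set $K(x)=x$ on the $\nu$-null set where the error bound fails. Then (1) holds for all tests. The indicator of any Borel set is a limit of tests in $L^1$ of the sum of the two output laws, so $K$ is $(\epsilon_\psi,\delta)$-private for $\psi$. ∎

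### A.2 Minimizers in Lemma 3.2

We use the following selection theorem (Bertsekas and Shreve, 1978, Proposition 7.33). Let $U$ be metrizable, let $V$ be compact metrizable, and let $\Phi$ be lower semicontinuous on a closed set $C\subseteq U\times V$ whose sections $C_x$ are nonempty. Then $\Phi(x,\cdot)$ has a minimizer over $C_x$ that is a Borel function of $x$.

Write $Y=x+Z$. Let $U=\mathcal X$, and let $V$ be the weakly compact set of laws of $Z$ with $\mathbb E\|Z\|^2\le A+1$. The law of $x+Z$ is jointly continuous in $x$ and the law of $Z$. Hence the condition that $x+Z\in\mathcal X$ almost surely defines a closed set $C$, and each section contains the point mass at $0$.

On $C$, each $\mathbb Eh_i(x+Z)$ is continuous and positive. The mean $\mathbb EZ$ is continuous by uniform integrability, and $\mathbb E\|Z\|^2$ is lower semicontinuous. So the theorem applies to $\Phi$. ∎

### A.3 Proof of Theorem 3.2

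If $R_\psi=0$, then $F$ itself is private for $\psi$, and so is every post-processing of it. We may discard such pairs.

Given tests, apply Lemma 3.2 with $\alpha_\psi=4R_\psi/\lambda^2$. This gives the stated error. Fix $\psi=(\theta_i,\theta_j)$ and a dataset $D$, and write $v=v_\psi$, $x=F(D)$ and $Y=\mathcal M_\psi(D)$. By the last bound in (4) and Cauchy–Schwarz, both $\mathbb E[v(Y)/v(x)]$ and $\mathbb E[v(x)/v(Y)]$ are at most $1+\lambda/2+\lambda^2/4\le\exp(\lambda)$. With Jensen's inequality, this gives
$$\exp(-\lambda)v(x)\le\mathbb Ev(Y)\le\exp(\lambda)v(x).$$
Since $0\le v\le1$, we may integrate the privacy guarantee of $\mathcal M_\psi$ over the level sets of $v$. Thus,
$$\begin{aligned}
\int v\,dP_\psi&\le\exp(\lambda)\,\mathbb E[v(\mathcal M_\psi(\mathfrak{Data}))\mid\theta_i]\\
&\le\exp(\lambda)\big(\exp(\epsilon)\,\mathbb E[v(\mathcal M_\psi(\mathfrak{Data}))\mid\theta_j]+\delta\big)\\
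&\le\exp(\epsilon+2\lambda)\int v\,dQ_\psi+\exp(\lambda)\delta .
\end{aligned}$$
Lemma 3.1 completes the proof. ∎

### A.4 Proof of Theorem 3.3

We run multiplicative weights (Freund and Schapire, 1999) for $T$ rounds on the $N=k|\mathcal H|$ indices $i=(\psi,h)$. For gains $g_t(i)\in[-3,1]$, this algorithm chooses positive probability vectors $w_t$, each depending only on earlier gains, such that
$$\max_i\sum_tg_t(i)-\sum_t\langle w_t,g_t\rangle\lesssim\sqrt{T\ln(2N)} .$$

In round $t$, let $h_\psi$ be the average of the tests $h\in\mathcal H$ with weights proportional to $w_t(\psi,h)$. Let $K_t$ be the kernel of Lemma 3.2 for these tests, with $\alpha_\psi=W^2/\epsilon^2$. Draw one fresh sample from each distribution, giving $X_\psi\sim P_\psi$ and $X'_\psi\sim Q_\psi$, and set
$$g_t(\psi,h)=K_th(X_\psi)-\exp(\epsilon)K_th(X'_\psi).$$

Let $\bar g_t$ be the expectation of $g_t$ given the earlier rounds. The proof of Theorem 3.1 shows that $\langle w_t,\bar g_t\rangle\le0$. Apply Azuma's inequality to the $N$ martingales $\sum_t(g_t(i)-\bar g_t(i))$ and to $\sum_t\langle w_t,g_t-\bar g_t\rangle$. By a union bound, with probability at least $1-\beta$,
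$$\max_i\frac1T\sum_t\bar g_t(i)\lesssim\sqrt{\frac{\ln(2N/\beta)}{T}} .$$
For the stated number of rounds, the left side is then at most $\delta$. This is the required inequality for the uniform mixture of $K_1,\dots,K_T$, whose error is at most $2kW^2/\epsilon^2$. ∎

## B OPTIMALITY RESULTS

Throughout, $g$ is a standard normal variable and $G$ is a standard normal vector.

### B.1 Upper Bounds

**Lemma B.1.** *Let $v:\mathbb R^m\to(0,1]$ be measurable and satisfy $v(x')/v(x)\le2+\|x-x'\|^2/\alpha$ for all $x,x'$. Let $\bar v(x)=\mathbb Ev(x+\sigma G)$. Then, $\ln\bar v$ is Lipschitz with constant $(2/\sigma)\sqrt{\ln(3+5\sigma^2/\alpha)}$.*

*Proof.* For a unit vector $u$, we have $\sigma\,\partial_u\bar v(x)=\mathbb E[\langle G,u\rangle v(x+\sigma G)]$. Condition on the component $G^\perp$ of $G$ orthogonal to $u$, and put
$$w(t)=v(x+\sigma G^\perp+\sigma tu),\qquad\rho(t)=\frac{w(t)}{\mathbb Ew(g)},\qquad a=\frac{\sigma^2}{\alpha}.$$
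By Jensen's inequality, $\rho(t)\le\mathbb E[w(t)/w(g)]\le2+a(1+t^2)$. Since $\rho$ is a probability density with respect to the law of $g$, a second use of Jensen's inequality gives
$$\exp\big((\mathbb E[g\rho(g)])^2/4\big)\le\mathbb E[\rho(g)\exp(g^2/4)]\le\sqrt2(2+a)+2\sqrt2a\le3+5a .$$
Here we used $\mathbb E\exp(g^2/4)=\sqrt2$ and $\mathbb E[g^2\exp(g^2/4)]=2\sqrt2$. Thus $|\mathbb E[gw(g)]|\le2\sqrt{\ln(3+5a)}\,\mathbb Ew(g)$. Averaging over $G^\perp$ proves the lemma. ∎

*Proof of Proposition 4.1.* Let $Z$ have density proportional to $\exp(-m\|z\|/r)$, the Euclidean case of the noise of Hardt and Talwar (2010). Then $\mathbb E\|Z\|^2=(m+1)r^2/m\le2r^2$.

Our kernel will be $x\mapsto K'(x+Z)$ for a suitable kernel $K'$. The densities of $x+Z$ and $x'+Z$ differ by a factor of at most $\exp(m\|x-x'\|/r)$. Integrating over a coupling proves the last claim of the proposition, whatever $K'$ is.

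We obtain $K'$ by applying Lemma 3.1 to the pairs convolved with the law of $Z$. These are still at distance at most $W_\psi$. Given finitely many tests, take $K$ from Lemma 3.2 with $\alpha_\psi=r^2/k_\psi$. Use the kernel $x\mapsto K(x+\sigma G)$ with $\sigma^2=r^2/m$. By Minkowski's inequality, its error is at most $(1+\sqrt2)^2r^2$.

This kernel turns $h_\psi$ into $\bar v_\psi$. By (4), $\ln v_\psi$ is Lipschitz with constant $\sqrt{k_\psi}/r$, and $\ln\bar v_\psi$ inherits this bound. Together with Lemma B.1, this shows that $\ln\bar v_\psi$ has Lipschitz constant at most
$$\frac1r\min\Big\{\sqrt{k_\psi},\ 2\sqrt{m\ln(3+5k_\psi/m)}\Big\}\le\frac4r\sqrt{m\ln(1+k_\psi/m)} .$$
The inequality uses $t\ln2\le\ln(1+t)$ for $0\le t\le1$, and $3+5t\le(1+t)^3$ for $t\ge1$.

Integrating over a coupling gives (1) with $\delta=0$ and $\epsilon_\psi=4W_\psi\sqrt{m\ln(1+k_\psi/m)}/r$. Lemma 3.1 now provides $K'$. The final kernel has privacy parameter
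$$\min\{\epsilon_\psi,\ mW_\psi/r\}\le4W_\psi\sqrt{\Lambda(k_\psi)}/r$$
and error at most $(1+2\sqrt2)^2r^2\le15r^2$. ∎

*Proof of the upper bound in Theorem 4.1.* Proposition 4.1 with $k_\psi=k$ and $r=4W\sqrt{\Lambda(k)}/\epsilon$ gives the first two terms of the minimum.

The third term comes from Gaussian noise (see Balle and Wang, 2018). Let $s=\epsilon/\sqrt{8\ln(\epsilon/\delta)}$, so that $s\le\epsilon$ when $c\le1/4$. Add the noise $(W/s)G$. For two inputs at distance at most $W$, the privacy loss is distributed as $s'g+s'^2/2$ for some $s'\in[0,s]$. The additive term required in the privacy inequality is therefore
$$\mathbb E\big(1-\exp(\epsilon-s'g-s'^2/2)\big)_+\le\mathbb E(sg-\epsilon/2)_+\le s\exp(-\epsilon^2/8s^2)\le\delta .$$
Integrating over a coupling gives $(\epsilon,\delta)$-privacy, with error $8mW^2\ln(\epsilon/\delta)/\epsilon^2$. ∎

### B.2 Lower Bound

In our hard instances, the dataset is a vector $X\sim\mathcal N(u,I)$ and the query rescales its coordinates. The query is padded with zeros if it has fewer than $m$ components. Given a mechanism, let $Y$ be its output on $X\sim\mathcal N(0,I)$, and let $\xi=\mathbb E[X\mid Y]$. If $F(X)_i=\tau_iX_i$, then optimality of the conditional mean gives
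$$\mathrm{err}(\mathcal M)\ge\mathbb E\|Y-F(X)\|^2\ge\sum_i\tau_i^2\,\mathbb E(X_i-\xi_i)^2.\tag{6}$$
Privacy constrains $\xi$, in the spirit of the tracing arguments of Cai et al. (2021).

**Lemma B.2.** *Suppose that $\mathcal M$ is $(\epsilon,\delta_u)$-private for the pair $(\mathcal N(u,I),\mathcal N(0,I))$. Then, $\mathbb E\big(\langle u,\xi\rangle-\|u\|^2/2-\epsilon\big)_+\le\delta_u$.*

*Proof.* By Jensen's inequality, the likelihood ratio of the two output laws satisfies
$$\rho=\mathbb E\big[\exp(\langle u,X\rangle-\|u\|^2/2)\mid Y\big]\ge\exp(\langle u,\xi\rangle-\|u\|^2/2).$$
Privacy applied to the event $\rho>\exp(\epsilon)$ gives $\mathbb E(\rho-\exp(\epsilon))_+\le\delta_u$. Finally, $\exp(t)-\exp(\epsilon)\ge t-\epsilon$ for $t\ge\epsilon$. ∎

*Proof of the lower bound in Theorem 4.1.* Define
$$c_0=\inf_{b\ge1}\ \mathbb E\Big(\frac1b\sum_{i=1}^b(G_i)_+-\frac14-\frac2b\Big)_+ ,$$
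where $b$ ranges over the integers. Each term is positive, and for $b\ge20$ it is at least $1/\sqrt{2\pi}-0.35>0.04$. Hence $0<c_0<1/2$. We take $c=c_0^2$.

*The instance.* Let $X$ consist of $n$ blocks of $b$ coordinates, with $nb\le m$. For a block $B$, let $U_B$ be the set of $2^b-1$ nonzero vectors supported on $B$ with entries in $\{0,4\epsilon/b\}$. The protected pairs are $(\mathcal N(u,I),\mathcal N(0,I))$ for $u\in\bigcup_BU_B$. The query is $F(X)=\tau X$ with $\tau=W\sqrt b/(4\epsilon)$. Since $\|u\|\le4\epsilon/\sqrt b$, each pair of query distributions is at distance at most $W$.

*Its error.* Suppose that $\mathcal M$ is $(\epsilon,\delta_u)$-private for each $u$, and let $\bar\delta$ be the average of the $\delta_u$. We show that
$$2^b\bar\delta\le2c_0\epsilon\quad\Longrightarrow\quad\mathrm{err}(\mathcal M)\ge\frac{c_0^2\,nb^2W^2}{64\,\epsilon^2}.\tag{7}$$
Let $t=4\epsilon(1/4+2/b)$, so that $t\ge\epsilon+\|u\|^2/2$ for all $u$. For each block, the definition of $c_0$ and Lemma B.2 give
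$$4\epsilon c_0\le\mathbb E\Big(\max_{u\in U_B}\langle u,X\rangle-t\Big)_+\le\sum_{u\in U_B}\delta_u+\frac{4\epsilon}{\sqrt b}\,\mathbb E\|X_B-\xi_B\| .$$
Averaging over blocks yields $\frac1n\sum_B\mathbb E\|X_B-\xi_B\|\ge c_0\sqrt b/2$. By Cauchy–Schwarz, $\mathbb E\|X-\xi\|^2\ge c_0^2nb/4$. Now (6) gives (7).

*The parameters.* Let $\ell$ be the minimum in Theorem 4.1. If $k\le m$, take $b=1$ and $n=k$. There are $k$ pairs, and $nb^2=k\ge m\ell$.

If $k>m$, take $b=\max\{1,\lfloor\ell/2\rfloor\}$ and $n=\lfloor m/b\rfloor$. Then $nb^2\ge mb/2\ge m\ell/8$. The number of pairs is $m\le k$ if $b=1$, and at most $m(\exp(\ell)-1)\le k$ otherwise.

In both cases $2^b\le\max\{2,\sqrt{\epsilon/\delta}\}$ when $\delta>0$. Hence $\delta\le c\epsilon$ implies $2^b\delta\le c_0\epsilon$, and (7) gives the lower bound. ∎

### B.3 Proof of Theorem 4.2

Take the instance above with $k=\infty$, so that $\ell=\min\{m,\ln(\epsilon/\delta)\}$. It has finitely many pairs of query distributions, say $(P_1,Q),\dots,(P_s,Q)$. Let $R$ be the error bound in (7).

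For a vector $z$, let $P^*$ be the uniform mixture, over $a=1,\dots,s$, of $P_a$ translated by $az$. Let $Q^*$ be the uniform mixture of $Q$ translated by $az$. Coupling the components separately shows that $W_\infty(P^*,Q^*)\le W$. Our instance has data distributions $P^*$ and $Q^*$, with the identity as query.

Let $\eta=c_0\epsilon/2^{b+2}$, and let $\mathcal B$ be the open ball of radius $\|z\|/2$ about the origin. By Markov's inequality, we can choose $z$ so long that $\Pr(V+Z\notin\mathcal B)\le\eta$ whenever $V$ has one of the laws $P_a,Q$ and $\mathbb E\|Z\|^2<R$.

Suppose that adding such a $Z$ is $(\epsilon,\delta)$-private for $(P^*,Q^*)$. Given Borel sets $S_1,\dots,S_s$, apply the privacy inequality to $S=\bigcup_a\big(az+(S_a\cap\mathcal B)\big)$. The balls $az+\mathcal B$ are disjoint, so
$$\frac1s\sum_a\Big(\Pr_{V\sim P_a}(V+Z\in S_a)-\exp(\epsilon)\Pr_{V\sim Q}(V+Z\in S_a)\Big)\le\delta+4\eta .$$
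Take the supremum over the sets $S_a$. It follows that adding $Z$ in the original instance gives $\bar\delta\le\delta+4\eta$, and hence $2^b\bar\delta\le2c_0\epsilon$. By (7), $\mathbb E\|Z\|^2\ge R$, a contradiction. Thus every additive private mechanism has error at least $R\gtrsim m\ell W^2/\epsilon^2$. ∎

### B.4 Proof of Theorem 4.3

Constants in this proof may depend on $d$. For $j\ge0$, let
$$n_j=2^j\lceil1/\Delta\rceil,\qquad a_j=\frac{\Lambda(n_j^d)}{n_j^2},\qquad S=\sum_{j\ge0}a_j^{1/3}.$$
The sum is finite because $\Lambda\le m^2$. The function $\Lambda$ is nondecreasing and concave with $\Lambda(0)=0$, so $\Lambda(tk)\le t\Lambda(k)$ for $t\ge1$. We first show that
$$\frac{L^2}{\epsilon^2}\max_ja_j\ \lesssim\ \mathcal E_d\ \lesssim\ \frac{L^2}{\epsilon^2}S^3.\tag{8}$$

*Upper bound.* Let $\Gamma_j=\{0,1/n_j,\dots,1\}^d$. Let $\Psi_j$ consist of the ordered pairs of points of $\Gamma_j$ at $\ell_\infty$ distance at most $3/n_j$. Then $|\Psi_j|\le(14n_j)^d$.

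Apply Proposition 4.1 to the disjoint union of the $\Psi_j$. For $\psi\in\Psi_j$, take $W_\psi=3L/n_j$ and $k_\psi=(14n_j)^dS/a_j^{1/3}$, so that $\sum_\psi1/k_\psi\le1$. Each pair in $\Psi_j$ then has privacy parameter
$$\epsilon_j\lesssim\frac{L}{rn_j}\sqrt{\Lambda(n_j^d)\,S/a_j^{1/3}}=\frac Lr\,S^{1/2}a_j^{1/3}.$$

Let $\|p-p'\|_\infty\le\Delta$, and let $p_j$ and $p'_j$ be nearest points to $p$ and $p'$ in $\Gamma_j$. Consider the chain
$$p,\ p_j,\ p_{j-1},\ \dots,\ p_0,\ p'_0,\ \dots,\ p'_j,\ p' .$$
The links between levels $i$ and $i-1$ belong to $\Psi_i$. The middle link belongs to $\Psi_0$ because $\Delta\le2/n_0$. By the last claim of Proposition 4.1, each end link has privacy parameter at most $mL/(2rn_j)$, which tends to zero with $j$.

Pure privacy parameters add along a chain. So the pair $(\theta_p,\theta_{p'})$ has parameter at most $2\sum_j\epsilon_j\lesssim LS^{3/2}/r$. A suitable $r\asymp LS^{3/2}/\epsilon$ gives the upper bound in (8).

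*Lower bound.* Fix $n=n_j$ and divide $[0,1]^d$ into $n^d$ cubes of side $1/n\le\Delta$. Take the instance of Appendix B.2 with $k=n^d$, $W=L/(2n)$ and $\delta=0$. Assign its vectors $u$ to distinct cubes, writing $u_C$ for the vector of cube $C$ and $u_C=0$ for unused cubes. Keep the same query, and set
$$\theta_p=\mathcal N(u(p),I),\qquad u(p)=2n\,\mathrm{dist}_\infty(p,\partial C)\,u_C\quad\text{for }p\in C .$$
The map $p\mapsto\tau u(p)$ is continuous, and it is $L$-Lipschitz on each cube, so (5) holds. The center of $C$ and any of its corners are within $\Delta$ of each other, and they give the pair $(\mathcal N(u_C,I),\mathcal N(0,I))$. The bound of Appendix B.2 now yields $\mathcal E_d\gtrsim L^2a_j/\epsilon^2$.

*Evaluating the bounds.* For $k\ge m$ we have $\Lambda(2^ik)\le(1+i)\Lambda(k)$. Let $j^*$ be the first index with $n_{j^*}^d\ge m$. Then $a_{j^*+i}\le(1+di)4^{-i}a_{j^*}$, so $S\asymp\sum_{j\le j^*}a_j^{1/3}$.

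If $m\le\Delta^{-d}$, then $j^*=0$ and $S^3\asymp a_0\asymp\Delta^2\Lambda(\Delta^{-d})$, as claimed.

If $m\ge\Delta^{-d}$, then $m\le n_{j^*}^d\le2^dm$, and $a_j\asymp n_j^{d-2}$ for all $j\le j^*$. There are three cases.

- For $d=1$, we get $S^3\asymp a_0\asymp\Delta$.
- For $d\ge3$, we get $S^3\asymp a_{j^*}\asymp m^{1-2/d}$.
- For $d=2$, we get $a_0\asymp1$ and $S\asymp j^*+1\asymp\ln(2m\Delta^2)$.

By (8), only the logarithmic lower bound for $d=2$ remains.

*Two properties.* Let $n=n_0$ and $s=\lfloor\sqrt m/n\rfloor$. If $s=0$, then $m\Delta^2\le4$ and (8) suffices. Otherwise, let $\omega$ range over $\{1,\dots,s\}^2$, and put
$$H=\sum_\omega\|\omega\|^{-2}\asymp\ln(2m\Delta^2).$$
We use $n^2s^2\le m$ coordinates $i=(C,\omega)$, where $C$ is one of the $n^2$ squares of side $1/n$. For $p\in C$ with rescaled position $y\in[0,1]^2$, let $\phi_i(p)=2\sin(\pi\omega_1y_1)\sin(\pi\omega_2y_2)$. Let $\phi_i$ vanish outside $C$. Define $\theta_p=\mathcal N(u(p),I)$ and $F(X)_i=\tau_iX_i$ by
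$$u_i(p)=\frac{\epsilon\,\phi_i(p)}{\|\omega\|\sqrt H},\qquad\tau_i=\frac{L}{9n\epsilon\|\omega\|}.$$
We have $|\phi_i(p)-\phi_i(p')|\le9n\|\omega\|\,\|p-p'\|_\infty$. Hence, for $p$ and $p'$ in the same square,
$$\sum_i\tau_i^2\big(u_i(p)-u_i(p')\big)^2\le L^2\|p-p'\|_\infty^2 .$$
Since $u$ vanishes on the boundaries of the squares, it is continuous, and (5) follows.

Each $p$ is within $\Delta$ of a corner, where $u=0$. Also $\|u(p)\|\le2\epsilon$. So for any $(\epsilon,0)$-private mechanism, Lemma B.2 gives $\langle u(p),\xi\rangle\le3\epsilon$ almost surely. Therefore,
$$\mathbb E\langle u(p),X-\xi\rangle^2\ge\mathbb E\big(\|u(p)\|\,g-3\epsilon\big)_+^2 .\tag{9}$$

Average (9) over $p$ uniform in a square $C$. The functions $\phi_{(C,\omega)}$ are orthonormal for this measure, so $\|u(p)\|^2$ has mean $\epsilon^2$. As it never exceeds $4\epsilon^2$, it is at least $\epsilon^2/2$ on at least one seventh of $C$. The right side of (9) thus has average $\gtrsim\epsilon^2$. Expanding the left side by orthonormality, we obtain
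$$\sum_\omega\|\omega\|^{-2}\,\mathbb E\big(X_{(C,\omega)}-\xi_{(C,\omega)}\big)^2\gtrsim H .$$
Summing over the $n^2$ squares and applying (6) gives $\mathrm{err}(\mathcal M)\gtrsim L^2H/\epsilon^2$. ∎
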